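\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\hx}{\hat x}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{\Large\bfseries Condition-Number and Dimension Dependence in Minimizing\\
a Difference of Maxima or the Value of a Smooth Convex-Concave Game}
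\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary points of $\Phi(x)=\max_y\min_z f(x,y,z)$, given unbiased gradients of $f$ with variance $\sigma^2$. Here $f$ is $L$-smooth, Lipschitz and possibly nonconvex in $x$, and concave in $y$ and convex in $z$ on compact convex sets. The problem contains nonconvex-concave minimax optimization, partial minimization, and differences of maxima.

If at least one inner player has positive curvature, we determine the dimension-free complexity of Moreau-envelope stationarity up to logarithms. This holds for all randomized algorithms, when the accuracy $\eps$ is small and the larger condition number, the inner radius and the Lipschitz bound are large enough. If both players have condition number $\kappa$ and the initial gap is $\Delta$, the stochastic term is $\kappa^3L\Delta\sigma^2\eps^{-4}$, whereas it is linear in $\kappa$ for one player. The deterministic term is $\kappa^{3/2}L\Delta\eps^{-2}$ for differences of maxima and $\kappa^2L\Delta\eps^{-2}$ for general games.

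If neither player has positive curvature, no dimension-free guarantee exists, even for Goldstein stationarity with exact gradients. At a fixed small accuracy and in large outer dimension $d$, the complexity is $\tT(d^{1/4}+\sigma^2d)$ for differences of maxima and $\tT(d^{1/2}+\sigma^2d)$ for general games.
\end{abstract}

\section{Introduction}

We consider the minimization over $x\in\R^d$ of the value function
\begin{equation}\label{eq:problem}
\Phi(x)=\max_{y\in\Y}\min_{z\in\Z}f(x,y,z).
\end{equation}
The decision $x$ is followed by an adversary's move $y$ and a recourse $z$. The smooth function $f$ is concave in $y$ and convex in $z$, and need not be convex in $x$.

If $\Z$ is a point, this is nonconvex-concave minimax optimization. If $\Y$ is a point, it is partial minimization. If $y$ and $z$ do not interact, $\Phi$ is a difference of two maxima, a model used in several learning problems \cite{hu}. Through the Lagrangian, \eqref{eq:problem} also covers convex programs with bounded multipliers whose objective and constraints both depend on $x$. Such programs occur in two-stage optimization \cite{liu} and in minimax problems with coupled constraints \cite{tsak}.

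The case of one strongly concave maximizer is well understood. SAPD+ has a stochastic term linear in the condition number $\kappa=L/\mu$ \cite{sapd}, and Zhou \cite{zhou} proved a matching lower bound for zero-respecting algorithms. For small $\eps$, the complexity over all randomized algorithms is $\tT(\sqrt\kappa L\Delta\eps^{-2}+\kappa L\Delta\sigma^2\eps^{-4})$ \cite{wu}.

In Zhou's instance, maximization creates curvature in $x$, and an explicit correction cancels it. The correction must be $L$-smooth, so the instance uses cross derivatives of size only $\sqrt{\mu L}$. A minimizing player could cancel $\kappa$ times as much curvature. This suggests the question:
\begin{center}
\emph{Do the minimax rates survive when the inner problem both maximizes and minimizes?}
\end{center}

They do not. If both players have condition number $\kappa$, then in the regime of Theorem~\ref{thm:main} the number of calls needed for $\E\norm{\nabla\Phi(\hx)}\le\eps$ is
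\[
\tT\Big(\frac{\kappa^{3/2}L\Delta}{\eps^2}+\frac{\kappa^3L\Delta\sigma^2}{\eps^4}\Big)
\quad\text{or}\quad
\tT\Big(\frac{\kappa^{2}L\Delta}{\eps^2}+\frac{\kappa^3L\Delta\sigma^2}{\eps^4}\Big),
\]
for differences of maxima and general games respectively. The second rate has the exponents of the original bounds for two-timescale descent ascent \cite{ljj}, which are suboptimal for one player. When both curvatures vanish, the cost grows with the dimension.

\paragraph{Why the stochastic term is cubic in $\kappa$.}
Together the two players can give $\Phi$ curvature $\kappa L$ of either sign. A chain with slope $\eps$ can then have $\kappa L\Delta/\eps^2$ links. Each link is announced by an inner gradient of size $\eps/\kappa$, which noise conceals for $\kappa^2\sigma^2/\eps^2$ calls.

\paragraph{Why the dimension appears.}
The function $(-s)_+-s_+=-s$ is a difference of two maxima whose kinks cancel. Moving the kinks apart by $\nu$ opens a flat strip, yet changes the inner problems by only $O(\nu)$. Let $s$ be the coordinate along a hidden direction of $\R^d$, and take $\nu$ slightly above $d^{-1/2}$. All queries then fall in the strip. The algorithm sees no slope until it solves an inner problem of condition number about $\sqrt d$.

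\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Matching bounds when some player has curvature.} Under~\eqref{eq:regime}, Theorem~\ref{thm:main} gives the complexity up to logarithms for any two moduli that are not both zero. The lower bound holds for all randomized algorithms, with exact gradients in $x$.
\item \textbf{The dimension exponent when neither has.} At a fixed small accuracy, Theorem~\ref{thm:dim} shows that $\sqrt d$ acts as a condition number for Goldstein stationarity. Dimension-free guarantees therefore exist exactly when one modulus is positive.
\item \textbf{One method for both signs.} A proximal step is reflected when the maximizer has the larger modulus. In particular, strongly convex partial minimization has a stochastic term linear in $\kappa$. The cubic term requires both players.
\end{itemize}

Sections~\ref{sec:prelim}--\ref{sec:results} give the model, related work and results. Sections~\ref{sec:chain} and~\ref{sec:dim} prove the lower bounds, and Section~\ref{sec:upper} proves the upper bounds. Standard tools are in the appendix.

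\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $t_+=\max\{t,0\}$, and $L/0=\infty$. Unless stated otherwise, $O$, $\Omega$ and $\Theta$ hide absolute constants. A tilde also hides polylogarithmic factors in the parameters. Hessian bounds for functions with Lipschitz gradient are meant almost everywhere.

\subsection{Problem classes}

\begin{assumption}\label{a1}
The sets $\Y$ and $\Z$ are compact and convex, contain the origin, and lie within distance $D$ of it.
\end{assumption}

\begin{assumption}
On $\R^d\times\Y\times\Z$, the gradient $\nabla f$ is $L$-Lipschitz and $\norm{\nabla_xf}\le G$.
\end{assumption}

\begin{assumption}
The function $f$ is $\mu_y$-strongly concave in $y$ and $\mu_z$-strongly convex in $z$, with $\mu_y,\mu_z\in[0,L]$.
\end{assumption}

\begin{assumption}\label{a4}
The value function satisfies $\Phi(0)-\inf\Phi\le\Delta$.
\end{assumption}

Let $\cG$ be the class of these problems, in all finite dimensions. Let $\cS\subset\cG$ consist of the \emph{separated} problems $f=f_1(x,y)+f_2(x,z)$, whose values are differences of maxima. A player whose set is $\{0\}$ is called absent and has modulus $L$. Write $\mu_{\min}$ and $\mu_{\max}$ for the smaller and the larger modulus. The next lemma is proved in Appendix~\ref{app:reg}.

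\begin{lemma}[Regularity]\label{lem:reg}
The function $\Phi$ is $G$-Lipschitz. If $\mu_z>0$, then $f+\frac{3L^2}{2\mu_z}\norm x^2-\frac{\mu_z}4\norm z^2$ is convex in $(x,z)$, and $\Phi$ is $(3L^2/\mu_z)$-weakly convex. If $\mu_y>0$, then $-\Phi$ is $(3L^2/\mu_y)$-weakly convex. If $\mu_{\min}>0$, then $\nabla\Phi(x)$ equals $\nabla_xf$ at the unique inner saddle point and is $(2L^2/\mu_{\min})$-Lipschitz.
\end{lemma}

\subsection{Oracle model and algorithms}

A call at a feasible point returns an unbiased estimate of $\nabla f$ with mean squared error at most $\sigma^2$, using fresh randomness. The estimate need not be the gradient of a sample loss.

An algorithm knows the parameters and the sets $\Y,\Z$. Its feasible queries and its output $\hx$ are arbitrary measurable functions of a random seed and the earlier replies. Complexity means the smallest deterministic call budget that meets a criterion for every problem and oracle.

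\subsection{Stationarity criteria}

Suppose $\mu_{\max}>0$, and put $\kappa_1=L/\mu_{\max}$ and $\Lambda=12\kappa_1L$. Let $\sg=1$ if $\mu_z\ge\mu_y$, and $\sg=-1$ otherwise. Then $\sg\Phi$ is $(\Lambda/4)$-weakly convex. Define
\[
P(c)=\argmin_x\Big\{\sg\Phi(x)+\frac\Lambda2\norm{x-c}^2\Big\},\qquad
\Phi_\Lambda(c)=\Phi(P(c))+\frac{\sg\Lambda}2\norm{P(c)-c}^2 .
\]
This is the lower Moreau envelope when $\sg=1$ and the upper one when $\sg=-1$. By the standard properties of envelopes of weakly convex functions, $\Phi_\Lambda$ is $\Lambda$-smooth and
\begin{equation}\label{eq:env}
\nabla\Phi_\Lambda(c)=\sg\Lambda(c-P(c))\in\partial\Phi(P(c)),
\end{equation}
where $\partial$ is the Clarke subdifferential. Let $\mathfrak N_{\rm env}$ be the complexity of $\E\norm{\nabla\Phi_\Lambda(\hx)}\le\eps$, uniformly over all dimensions. Without the minimizer, this is the criterion of \cite{sapd,zhou} with $12L$ in place of $2L$.

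If both moduli vanish, neither $\Phi$ nor $-\Phi$ need be weakly convex. We then use the Goldstein subdifferential $\partial_\delta\Phi(x)=\operatorname{conv}\bigcup_{\norm{x'-x}\le\delta}\partial\Phi(x')$. Let $\mathfrak N_\delta(d)$ be the complexity of $\E\dist(0,\partial_\delta\Phi(\hx))\le\eps$ in outer dimension $d$, with unrestricted inner dimensions.

\section{Related Work}

\paragraph{One inner player.}
The deterministic factor $\sqrt\kappa$ was shown necessary in \cite{li,zhang21} by inserting dual paths into a nonconvex chain. Besides \cite{zhou,wu}, stochastic lower bounds appear in \cite{zwy,song}. Those two works lift a hard function into the dual variable, and we use the same idea. For a merely concave maximizer, lower bounds matching the rates $\eps^{-3}$ and $\eps^{-6}$ are given in \cite{wgy}. None of these bounds has a second inner player.

\paragraph{Differences of maxima and bilevel problems.}
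Hu, Qi, Lu and Yang \cite{hu} obtain an $O(\eps^{-4})$ rate for differences of strongly concave maxima. Their criterion, near-criticality, compares subgradients of the two maxima at two possibly different nearby points. It can hold where $\Phi$ has a steep slope, as at the origin for $(-s)_+-s_+$, so our lower bounds do not apply to it. With both moduli positive, a separated problem is a special bilevel problem. The lower bounds for the larger bilevel class \cite{chen} exceed our upper bounds. We know of no earlier lower bound for~\eqref{eq:problem} in our model beyond those inherited from one player.

\paragraph{Goldstein stationarity.}
Given gradients of a Lipschitz function itself, randomized methods find Goldstein stationary points at a dimension-free cost \cite{zljjs,cmo}, and deterministic methods cannot \cite{jordan}. Theorem~\ref{thm:dim} shows that randomization no longer suffices when the function is accessed through smooth convex inner problems. Randomized smoothing of inexact values was used for bilevel problems in \cite{korn}.

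\paragraph{Techniques.}
Random hiding and flat zones come from \cite{ws,carmon}, and were adapted to minimax problems in \cite{wu,peng}. Bernoulli concealment is from \cite{arjevani}; we apply it to a weak inner signal, as in \cite{zhou}. Bilinear paths underlie the saddle-point lower bounds of \cite{zhz}. Our coupling of $x$ to two players is a form of Toland duality \cite{toland}. The inner solver combines known methods with multilevel debiasing \cite{blanchet,asi}. Solvers of the same kind appear in \cite{lanli,wu}, and we claim no novelty for it.

\section{Main Results}\label{sec:results}

Throughout, $C$ is a sufficiently large absolute constant. For $\mu_{\max}>0$, set
\[
\kappa_1=\frac L{\mu_{\max}},\qquad
\kappa_2=\min\Big\{\frac L{\mu_{\min}},\frac{\kappa_1L^2D^2}{\eps^2}\Big\},\qquad
\tau=\begin{cases}\sqrt{\kappa_2}&\text{on }\cS,\\ \sqrt{\kappa_1\kappa_2}&\text{on }\cG.\end{cases}
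\]

\begin{theorem}[At least one positive modulus]\label{thm:main}
Let $\mu_{\max}>0$ and $\sigma\ge0$, and suppose that
\begin{equation}\label{eq:regime}
\kappa_2\ge C,\qquad C\eps^2\le\kappa_1L\Delta\le\min\{L^2D^2,G^2\}/C .
\end{equation}
On each of the classes $\cS$ and $\cG$,
\begin{equation}\label{eq:main}
\mathfrak N_{\rm env}=\tT\Big(\frac{\kappa_1L\Delta}{\eps^2}\Big[\tau+\frac{\kappa_1\kappa_2\sigma^2}{\eps^2}\Big]\Big).
\end{equation}
The lower bound loses no logarithm and holds with exact gradients in $x$. When $\kappa_1=1$, it holds with only one inner player present. The upper bound needs only $\eps^2\le\min\{\kappa_1L\Delta,L^2D^2\}$ in place of~\eqref{eq:regime}.
\end{theorem}

\begin{corollary}[Gradient of the value function]\label{cor:grad}
Assume~\eqref{eq:regime}, $\mu_{\min}>0$ and $\eps^2\le\kappa_1^3\mu_{\min}^2\Delta/L$. Then the complexity of $\E\norm{\nabla\Phi(\hx)}\le\eps$ is also given by~\eqref{eq:main}. If $\mu_y=\mu_z$, the last condition follows from~\eqref{eq:regime}.
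\end{corollary}

The second theorem allows both moduli to vanish.

\begin{theorem}[Dimension dependence at fixed accuracy]\label{thm:dim}
Fix positive $L,D,G,\Delta,\delta,\eps$ with
\begin{equation}\label{eq:regime2}
C\eps\le G,\qquad C\eps\max\{\delta,\eps/L\}\le\min\{\Delta,LD^2\}.
\end{equation}
There is a number $K_0$, depending only on these parameters, with the following property. Let $\mu_y=\mu_z=\mu\ge0$ and $\sigma\ge0$, and suppose that $K:=\min\{L/\mu,\sqrt d\}\ge K_0\log(2+\sigma)$. Then
\[
\mathfrak N_\delta(d)=\tT(\sqrt K+\sigma^2K^2)\ \text{ on }\cS,\qquad
\mathfrak N_\delta(d)=\tT(K+\sigma^2K^2)\ \text{ on }\cG .
\]
Here the hidden constants depend on the fixed parameters, and the logarithms are in $K$ and $2+\sigma$.
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Matching bounds, omitting logarithms and the factors $L,D,\Delta$, with $\kappa=L/\mu$. The first five rows are $\mathfrak N_{\rm env}$ under~\eqref{eq:regime}. The last two are $\mathfrak N_\delta(d)$ at fixed accuracy, under the conditions of Theorem~\ref{thm:dim}. The first row was known for a maximizer.}
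\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Inner problem & Moduli & Deterministic term & Coefficient of $\sigma^2$\\
\midrule
One maximizer or one minimizer & $\mu$ & $\kappa^{1/2}\eps^{-2}$ & $\kappa\eps^{-4}$\\
Difference of maxima & $\mu,\mu$ & $\kappa^{3/2}\eps^{-2}$ & $\kappa^3\eps^{-4}$\\
General game & $\mu,\mu$ & $\kappa^{2}\eps^{-2}$ & $\kappa^3\eps^{-4}$\\
Difference of maxima & $\mu,0$ & $\kappa^{3/2}\eps^{-3}$ & $\kappa^3\eps^{-6}$\\
General game & $\mu,0$ & $\kappa^{2}\eps^{-3}$ & $\kappa^3\eps^{-6}$\\
\midrule
Difference of maxima & $0,0$ & $d^{1/4}$ & $d$\\
General game & $0,0$ & $d^{1/2}$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Dichotomy]
Assume~\eqref{eq:regime2} and fix $\sigma\ge0$. On either class, $\sup_d\mathfrak N_\delta(d)$ is finite if and only if $\mu_{\max}>0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:dim} handles $\mu_{\max}=0$. Otherwise~\eqref{eq:env} gives
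\[
\dist(0,\partial_\delta\Phi(x))\le\big(1+G/(\Lambda\delta)\big)\norm{\nabla\Phi_\Lambda(x)},
\]
by considering the cases $\norm{P(x)-x}\le\delta$ and $\norm{P(x)-x}>\delta$. Apply the upper bound of Theorem~\ref{thm:main} at a small enough accuracy.
\end{proof}

\section{The Two-Player Chain}\label{sec:chain}

We prove the lower bound of Theorem~\ref{thm:main} in four steps. Step~1 limits how fast hidden directions can be found. Step~2 builds a relay, an inner game that passes a signal slowly. Step~3 links $T$ relays, and Step~4 scales the instance and adds noise. The three scales are
\[
\underbrace{T=\Theta(\kappa_1L\Delta/\eps^2)}_{\text{relays}},\qquad
\underbrace{k=\Theta(\tau)}_{\text{calls to cross one}},\qquad
\underbrace{p^{-1}=\Theta(1+\kappa_1\kappa_2\sigma^2/\eps^2)}_{\text{calls to enter one}}.
\]
Fix a smooth nondecreasing function $\gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

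\subsection{Step 1: Discovering hidden directions}

Our instances depend on hidden unit vectors. Those in the same Euclidean space form a uniformly random orthonormal system, and different spaces are independent. For a hidden vector $e$, let $d_e$ be the dimension of its space minus the number of other hidden vectors there. The vectors are divided into stages $1,\dots,M$, of which $T$ are \emph{guarded}.

Each $e$ has a threshold $\vartheta_e>0$. It is tested against at most two vectors $q$ of norm at most $2$, which are fixed functions of the query or output. A query or output is \emph{$m$-quiet} if $|\ip eq|\le\vartheta_e$ for all tests of all vectors in stages after $m$.

Each call uses a fresh coin $\xi\sim\operatorname{Bernoulli}(p)$. We call the oracle \emph{local} if two conditions hold for every $m$. First, its reply to an $m$-quiet query is a fixed function of the query, the coin and the first $m+1$ stages. Second, this function does not use stage $m+1$ when that stage is guarded and $\xi=0$.

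\begin{lemma}[Slow discovery]\label{lem:hide}
Suppose the oracle is local, $N<\max\{M,T/(4p)\}$, and
\begin{equation}\label{eq:hide}
16(N+1)\sum_e\exp(-d_e\vartheta_e^2/8)\le1 .
\end{equation}
Then the output of any algorithm with $N$ calls is $(M-1)$-quiet with probability at least $1/2$.
\end{lemma}

\begin{proof}
Define a counter from the coins alone, starting at $m_0=0$. Set $m_i=m_{i-1}$ if $m_{i-1}=M$, or if stage $m_{i-1}+1$ is guarded and $\xi_i=0$. Otherwise set $m_i=m_{i-1}+1$. Simulate the algorithm, answering call $i$ by the fixed function for $m=m_{i-1}$, whether or not the query is quiet. Regard the output as query $N+1$.

Given the seed and the coins, simulated query $i$ depends only on the first $m_{i-1}$ stages. Given also those stages, each later vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d_e$. Each test therefore fails with probability at most $2\exp(-d_e\vartheta_e^2/8)$. By~\eqref{eq:hide}, with probability at least $3/4$ every simulated query $i$ is $m_{i-1}$-quiet. On this event the real and simulated runs coincide, by induction on $i$.

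The event $m_N=M$ requires $N\ge M$ and at least $T$ successful coins. By the bound on $N$ and Markov's inequality, its probability is at most $1/4$.
\end{proof}

\subsection{Step 2: A relay}

Let $k_1,k_2$ be positive integers. Put $k=k_2$ in the separated case and $k=k_1k_2$ in the general case. The maximizer controls $v$ and the minimizer controls $v'$. Their spaces contain hidden vectors $e_1,\dots,e_{3k}$ and $e'_1,\dots,e'_{3k}$, tested against $v$ and $v'$. Define
\[
a=k^{-1/2}\sum_{j\le k}e_j,\qquad b=2k^{-1/2}\sum_{j>2k}e_j .
\]
The pairs $(e_j,e'_j)$ form $k+2$ stages: first all $j\le k$, then one stage for each $j=k+1,\dots,2k$, then all $j>2k$.

\begin{lemma}[Relay]\label{lem:relay}
There are a function $Q(v,v')$ and positive thresholds with the following properties. In the separated case, $Q$ is a function of $v$ plus a function of $v'$.
\begin{enumerate}
\item[(i)] $Q$ is $1$-strongly concave in $v$, $1$-strongly convex in $v'$, and $O(1)$-smooth as a function of $(k_2v,k_1v')$. Both $Q$ and $\nabla Q$ vanish at the origin, so $Q(v,0)\le0\le Q(0,v')$.
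\item[(ii)] The unconstrained saddle point of $\ip av+Q(v,v')$ has norm at most $1$ and satisfies $\ip bv>1/2$.
\item[(iii)] At an $m$-quiet point, $\nabla Q$ depends only on the first $m+1$ stages, and on no stage if $m=0$. At a $0$-quiet point $|\ip av|\le1/k_2$, and at a $(k+1)$-quiet point $|\ip bv|<1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q_j=k_2\ip{e_j}v$ and $q'_j=k_1\ip{e'_j}{v'}$. In the separated and general cases respectively, let
\[
S=-18\sum_{j<3k}(q_j-q_{j+1})^2,\qquad S=6\sum_{j<3k}q'_j(q_j-q_{j+1}).
\]
Put $Q_0=S-\frac12\norm v^2+\frac12\norm{v'}^2$. In both cases the saddle point of $\ip av+Q_0$ lies in the span of the hidden vectors and has $v=(I+36k^2\mathcal L)^{-1}a$. Here $\mathcal L$ is the Laplacian of the path on $3k$ vertices, whose nonzero eigenvalues are at least $4\sin^2(\pi/(6k))\ge4/(9k^2)$. Separating the constant eigenvector from the others gives $\ip bv\ge2/3-2/17>0.54$.

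We next flatten $S$ near zero. For $\theta>0$, form $S_\theta$ by expanding $S$ and replacing every monomial $st$, including squares, by $st\,\gamma((s^2+t^2)/(8\theta^2))$. The new monomial has zero gradient when $|s|,|t|\le\theta$. Its difference from $st$ is supported on $|s|,|t|\le2\theta$, and has gradient $O(\theta)$ and Hessian $O(1)$. Define
\[
W(v)=\frac{k_2^2}2\norm v^2-\frac12\sum_j(|q_j|-2\theta)_+^2,
\]
define $W'(v')$ in the same way from $k_1$ and $q'_j$, and set
\[
Q=Q_0+(S_\theta-S)-A_0W(v)+A_0W'(v').
\]
Each variable occurs in $O(1)$ monomials. Hence the second differential of $S_\theta-S$ in $v$ is at most a constant times $\sum_{j:|q_j|\le2\theta}(\mathrm dq_j)^2$ in absolute value. The second differential of $W$ is at least this sum. The same holds for $v'$ and $W'$. A large absolute constant $A_0$ therefore gives (i).

By (i), the saddle operator is $1$-strongly monotone, so the saddle point has norm at most $\norm a=1$. On the span of the hidden vectors, $\norm{\nabla Q-\nabla Q_0}=O(\theta(k_1+k_2)\sqrt k)$. The saddle point moves by at most this amount, which proves (ii) for small $\theta$.

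For (iii), use the thresholds $\theta/(k_1k_2)$. Every monomial involves one stage or two adjacent stages. Every term in the coordinates $q_j,q'_j$ has zero gradient when all its coordinates are quiet. The last two bounds hold for small $\theta$.
\end{proof}

\subsection{Step 3: Linking the relays}

Take $T$ independent relays $(Q_t,a_t,b_t)$ with variables $(v_t,v'_t)$. For each $t$, take three more variables $x_t,w_t,w'_t$ in a common space with one hidden vector $u_t$. The maximizer controls $(w,v)$ and the minimizer controls $(w',v')$. The constraints are $\norm v,\norm{v'}\le1$ for the concatenated relay variables, and
\[
\norm{w_t}\le2,\ \norm{w'_t}\le1\quad\text{if }\sg=1,\qquad
\norm{w_t}\le1,\ \norm{w'_t}\le2\quad\text{if }\sg=-1 .
\]
Let $s_t=\ip{u_t}{w_t}$. The first unfinished link is selected by
\[
\omega_t(w)=\gamma\Big(1-64\sum_{j<t}(\tfrac12-s_j)_+^2\Big)\,\gamma(1-2s_t).
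\]
On the support of $\omega_t$ we have $s_t\le3/8$, and then every later selector vanishes nearby. The supports are therefore disjoint. On the support, the sum inside $\gamma$ is bounded, and hence so is its gradient. Thus $\omega_t$ has gradient and Hessian $O(1)$, independently of $T$.

For absolute constants $\beta,R,A$, define
\begin{align}\label{eq:chain}
\bar f={}&A\Big(\ip x{w-w'}-\tfrac12\norm w^2+\tfrac12\norm{w'}^2\Big)
+\sum_{t=1}^T\Big(\omega_t(w)\ip{a_t}{v_t}+Q_t(v_t,v'_t)\Big)\notag\\
&+\sg\sum_{t=1}^T\Big(\tfrac\beta2\norm{w_t}^2-\beta\gamma(\ip{b_t}{v_t})s_t-R(s_t-\tfrac18)_+^2\Big).
\end{align}
Choose $\beta>0$ so small that the Hessian in $v$ is at most $-\frac34I$. Then choose $R$ with $R/4\ge\beta+\sup_{t,w}\norm{\nabla\omega_t}$. The mixed Hessian in $(w,v)$ is $O(1)$, and the Hessian in $w$ is $-AI+O(1)$. So a large $A\ge1$ makes $\bar f$ $\frac12$-strongly concave in $(w,v)$. It is $1$-strongly convex in $(w',v')$.

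Let $\bar\Phi$ be the value of this game, and let $\Pi$ be the projection onto the ball that constrains $w'_T$.

\begin{lemma}[Gap and nonstationarity]\label{lem:chain}
We have $\sg\bar\Phi(0)-\inf\sg\bar\Phi=O(T)$. There is an absolute $c_0\in(0,1/8)$ such that
\[
\norm{\nabla\bar\Phi(x)}\le c_0\quad\Longrightarrow\quad\ip{u_T}{\Pi(x_T)}\ge3/8 .
\]
\end{lemma}

\begin{proof}
Apart from $A\ip x{w-w'}$ and the $Q_t$, the terms of~\eqref{eq:chain} total $O(T)$ on the domain. Letting either player choose zero and using Lemma~\ref{lem:relay}(i) gives $|\bar\Phi(0)|=O(T)$. If $\sg=1$, the maximizer can answer any move with $(w,v)=(w',0)$, so $\bar\Phi\ge-O(T)$. If $\sg=-1$, the minimizer can answer with $(w',v')=(w,0)$, so $\bar\Phi\le O(T)$. This proves the gap bound.

At the saddle point, $\nabla\bar\Phi(x)=A(w-w')$ and $w'_T=\Pi(x_T)$. Suppose $A\norm{w-w'}\le c_0$. It suffices to show that $s_t\ge1/2$ for every $t$. Otherwise let $t$ be the first index with $s_t<1/2$. Differentiation gives
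\begin{gather*}
\nabla_{w_t}\bar f=A(x_t-w_t)+\sg g,\qquad g=\beta w_t-\lambda u_t,\\
\lambda=\beta\gamma(\ip{b_t}{v_t})+2R(s_t-\tfrac18)_+-\sg\sum_j\frac{\partial\omega_j}{\partial s_t}\ip{a_j}{v_j}.
\end{gather*}
In particular, $\norm g=O(1)$.

We claim that $\lambda\ge\beta$. If $s_t>1/4$, this follows from the choice of $R$. If $s_t\le1/4$, then $\omega_t=1$, all other selectors vanish, and every $\partial\omega_j/\partial s_t$ is zero. Put the saddle point of Lemma~\ref{lem:relay}(ii) in relay $t$ and zero in the other relays. This point is feasible. It is stationary in $(v,v')$ for the given $w$, because $\gamma'(\ip{b_j}{v_j})=0$ for all $j$. By uniqueness it is the actual $(v,v')$. Hence $\gamma(\ip{b_t}{v_t})=1$, and the claim follows.

Since $\norm{w_t-w'_t}<1$, the constraint of radius $2$ is inactive. Let $o\in\{w_t,w'_t\}$ be the variable constrained to the unit ball. Subtracting the optimality conditions for $w_t$ and $w'_t$ gives, for either sign,
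\[
\sg A(w_t-w'_t)=g+n,
\]
where $n$ lies in the normal cone of the unit ball at $o$. Take the inner product with $o-u_t$. Using $\ip n{o-u_t}\ge0$ and $\norm{o-w_t}\le c_0$, we obtain
\[
O(c_0)\ge\ip g{w_t-u_t}=\beta\norm{w_t-u_t}^2+(\lambda-\beta)(1-s_t)\ge\beta/4 .
\]
This is impossible when $c_0$ is small enough.
\end{proof}

\subsection{Step 4: Scaling and concealment}

The variable $x$ enters~\eqref{eq:chain} only through $\ip x{w-w'}=\ip{x/k_1}{k_1w-k_1w'}$. Thus, for an absolute $B\ge1$, the function $\bar f$ is $B$-smooth in the variables
\begin{equation}\label{eq:vars}
(x/k_1,\ k_1w,\ k_1w',\ k_2v,\ k_1v').
\end{equation}
This is where the second player matters: it lets us compress $x$ by the factor $k_1$ at no cost in smoothness.

In the separated case, minimizing out $(w',v')$ leaves an explicit $A$-smooth function of $x$. We choose $B$ so that this reduced function is also $B$-smooth in~\eqref{eq:vars} when $k_1=1$.

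For a small absolute $c_1\le(2B)^{-1/2}$, set
\[
k_1=\max\Big\{1,\Big\lfloor\sqrt{\tfrac{\kappa_1}{2B}}\Big\rfloor\Big\},\qquad
k_2=\lfloor c_1\sqrt{\kappa_2}\rfloor,\qquad
r=\frac{2B\eps}{c_0k_1L},\qquad E=\frac{Lr^2}B .
\]
By~\eqref{eq:regime}, $\kappa_2\ge\kappa_1$, $k_i=\Theta(\sqrt{\kappa_i})$ and $E=\Theta(\eps^2/(\kappa_1L))$. The instance is $f=\sg E\bar f$, in the variables~\eqref{eq:vars} multiplied by $r$. When $\sg=-1$, the players exchange roles. When $\kappa_1<2B$, we use the separated relay and the reduced function, so the primed player is absent.

Take $T=\lfloor c_2\Delta/E\rfloor$ for a small absolute $c_2$. Then $T=\Theta(\kappa_1L\Delta/\eps^2)$ and $T\ge1$.

\begin{lemma}[Membership]\label{lem:member}
Under~\eqref{eq:regime}, this instance belongs to $\cG$, and to $\cS$ if the relays are separated.
\end{lemma}

\begin{proof}
The smoothness constant is at most $EB/r^2=L$, and Lemma~\ref{lem:chain} bounds the gap by $\Delta$. The primed player, if present, has modulus at least $L/(Bk_1^2)\ge\mu_{\max}$. The other has modulus at least $L/(2B\max\{k_1,k_2\}^2)\ge L/\kappa_2\ge\mu_{\min}$. By the definition of $\sg$, these moduli belong to the correct players.

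Both inner sets have radius at most $3rk_1\sqrt T+rk_2$. The first term is $O(\sqrt{\kappa_1\Delta/L})$, which is at most $D/2$ by~\eqref{eq:regime}. The second is $O(c_1\eps\sqrt{\kappa_2/\kappa_1}/L)$, which is at most $D/2$ for small $c_1$.

Scaling multiplies gradients in $x$ by $Ek_1/r=2\eps/c_0$. Hence $\norm{\nabla_xf}=O(\eps\sqrt T)=O(\sqrt{\kappa_1L\Delta})$, which is at most $G$.
\end{proof}

At any query, at most one input term $\sg E\omega_t\ip{a_t}{v_t}$ has a nonzero gradient. Let $\mathsf g$ be that gradient, in the scaled variables, if $|\ip{a_t}{v_t}|\le1/k_2$. In all other cases let $\mathsf g=0$. Then $\norm{\mathsf g}\le g_0$ for a number
\[
g_0=\Theta\big(E/(rk_2)\big)=\Theta\big(\eps/\sqrt{\kappa_1\kappa_2}\big).
\]
The oracle returns
\begin{equation}\label{eq:oracle}
\nabla f+(\xi/p-1)\mathsf g,\qquad p^{-1}=1+\sigma^2/g_0^2 .
\end{equation}
It is unbiased, has variance at most $\sigma^2$, and is exact in $x$.

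\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Order the stages as follows: those of relay $1$, then $u_1$, those of relay $2$, then $u_2$, and so on. Thus $M=T(k+3)$. Guard the first stage of every relay. Give $u_t$ the threshold $1/8$ and test it against $w_t$. For the output, test $u_T$ against $\Pi(\hx_T)$, in the unscaled variables.

To check locality, consider an $m$-quiet query.
\begin{itemize}
\item The terms $Q_t$ are covered by Lemma~\ref{lem:relay}(iii).
\item If $u_t$ lies after stage $m$, then $(s_t-\frac18)_+^2$ has zero gradient. Also $\gamma(1-2s_t)$ is locally $1$, and all later selectors vanish locally.
\item Hence the input term of relay $t$ is active only if $u_1,\dots,u_{t-1}$ lie in the first $m$ stages. In that case $a_t$ is determined by the first $m+1$ stages.
\item The term $\gamma(\ip{b_t}{v_t})s_t$ is active only if all of relay $t$ lies in the first $m$ stages. In that case $u_t$ lies in the first $m+1$.
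\end{itemize}
If stage $m+1$ is the first stage of relay $t$, only the input term can involve it. There $|\ip{a_t}{v_t}|\le1/k_2$, so a zero coin deletes that term. The oracle is therefore local.

Choose all dimensions large enough for~\eqref{eq:hide}. If $N<T\max\{k,1/(4p)\}$, Lemma~\ref{lem:hide} gives $\ip{u_T}{\Pi(\hx_T)}\le1/8$ with probability at least $1/2$. On this event, Lemma~\ref{lem:chain} shows that $\norm{\nabla\Phi}>2\eps$ at every point within unscaled distance $1/8$ of the output.

If $\norm{\nabla\Phi_\Lambda}\le2\eps$ held at the output, then by~\eqref{eq:env} its proximal point would have gradient norm at most $2\eps$. That point would lie at unscaled distance at most
\[
\frac{2\eps k_1}{\Lambda r}=\frac{c_0k_1^2}{12B\kappa_1}<\frac18,
\]
a contradiction. So both $\norm{\nabla\Phi}$ and $\norm{\nabla\Phi_\Lambda}$ exceed $2\eps$ at the output with probability at least $1/2$.

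By averaging, for each criterion some fixed choice of the hidden vectors makes the expected norm exceed $\eps$. Substituting $T$, $k$ and $p$ gives the lower bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:grad}. \qed

\section{Cancelling Kinks and the Dimension Lower Bound}\label{sec:dim}

We now prove the lower bound of Theorem~\ref{thm:dim}. It uses one relay and one hidden vector $u\in\R^d$.

\subsection{The instance}

Let $0<\nu\le1/100$ and $\omega=1+2\nu$, and take the relay with $k_1=k_2=\lfloor\nu^{-1/2}\rfloor$. Let $H$ be the convex function with $H(0)=0$ and $H'(t)=\min\{t_+,1\}$. Define
\[
\varrho(x)=(1+\norm x^2)^{-1/2},\qquad \chi(x)=\varrho(x)x,\qquad
\ell(v)=\nu\big(6\gamma(\ip bv)-1\big).
\]
The maps $\varrho$ and $\chi$ are $1$-Lipschitz and have $O(1)$ second derivatives. They satisfy $\norm\chi^2+\varrho^2=1$ and $\nabla\chi=\varrho(I-\chi\chi^\top)$.

For $w,w'\in\R^d$ of norm at most $2$, and $v,v'$ of norm at most $1$, set
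\begin{align}\label{eq:kinks}
\bar f={}&\sqrt{1+\norm x^2}+A\nu\big(\ip av+Q(v,v')\big)\notag\\
&+H\big(\ell(v)-\ip uw\big)-\frac\omega2\norm{w-\chi(x)}^2
-H\big(\ip u{w'}-\nu\big)+\frac\omega2\norm{w'-\chi(x)}^2 ,
\end{align}
where $A$ is a new absolute constant. The maximizer again controls $(w,v)$. Until the relay is crossed, $\ell=-\nu$ and both $H$ terms vanish on a strip. At the true saddle point, $\ell=5\nu$ and the strip is closed.

\begin{lemma}[No stationary point near the equator]\label{lem:kinks}
For large enough $A$, the function~\eqref{eq:kinks} is $O(1)$-smooth, $O(1)$-Lipschitz in $x$, $\nu$-strongly concave in $(w,v)$ and $\nu$-strongly convex in $(w',v')$. Its value $\bar\Phi$ has gap $O(1)$. Moreover,
\[
|\ip u{\chi(\hx)}|\le0.01\quad\Longrightarrow\quad\dist(0,\partial_{0.01}\bar\Phi(\hx))\ge0.9 .
\]
\end{lemma}

\begin{proof}
The smoothness and Lipschitz bounds follow from $\nu k_2^2\le1$ and the bounded domains. By Lemma~\ref{lem:relay}(i), $\bar\Phi(x)=\sqrt{1+\norm x^2}+O(1)$, which bounds the gap. Strong convexity follows from $H''\le1$.

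Both derivatives of $\ell$ are $O(\nu)$. So the second differential of the first $H$ term is at most
\[
(1+\nu)\norm{\mathrm dw}^2+(1+\nu^{-1})\ip{\nabla\ell}{\mathrm dv}^2+O(\nu)\norm{\mathrm dv}^2
\le(1+\nu)\norm{\mathrm dw}^2+O(\nu)\norm{\mathrm dv}^2 .
\]
A large $A$ gives strong concavity.

Put $s=\ip u{\chi(x)}$. The two contraction equations
\[
h_1=H'(5\nu-s+h_1/\omega),\qquad h_2=H'(s-\nu+h_2/\omega)
\]
have unique solutions in $[0,1]$. Take $(v,v')$ from Lemma~\ref{lem:relay}(ii), so that $\ell=5\nu$ and $\nabla\ell=0$. Take $w=\chi-h_1u/\omega$ and $w'=\chi+h_2u/\omega$. This point is feasible and stationary, so it is the saddle point.

Since $1/\omega\ge1-2\nu$, we have $h_1=1$ for $s\le3\nu$ and $h_2=1$ for $s\ge3\nu$. Consequently, at every $x$,
\[
\nabla\bar\Phi(x)=\chi-h\varrho\,(u-s\chi),\qquad h=h_1+h_2\in[1,2].
\]
If $\norm{x-\hx}\le0.01$, then $|s|\le0.02$, and this gradient is within $0.07$ of $\chi(\hx)-h\varrho(\hx)u$. Every convex combination of such gradients has the same form for some $h\in[1,2]$. Finally, $\norm{\chi(\hx)-h\varrho(\hx)u}^2\ge1-0.04$ and $\sqrt{0.96}-0.07>0.9$.
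\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:dim}}

Let $B$ now be an absolute bound on the smoothness constant in Lemma~\ref{lem:kinks}. Put $\lambda=\max\{100\delta,3B\eps/L\}$ and $E=3\eps\lambda$. Multiply $x$ by $\lambda$, the inner variables by $D/3$, and $\bar f$ by $E$.

The scaled function has smoothness $BE\max\{\lambda^{-2},9D^{-2}\}$, gap $O(E)$, and Lipschitz constant $O(\eps)$ in $x$. By~\eqref{eq:regime2}, these are at most $L$, $\Delta$ and $G$. The inner sets have radius less than $D$, and both moduli are at least $9\nu E/D^2$. The problem is separated if the relay is. Choose
\[
\nu=C_1K^{-1}\sqrt{\log(K(2+\sigma))},
\]
with $C_1$ large in terms of the fixed parameters. Since $K\le L/\mu$, the moduli are at least $\mu$. For large $K_0$, we have $\nu\le1/100$.

Use the oracle~\eqref{eq:oracle}, where $\mathsf g$ is now the scaled gradient of $EA\nu\ip av$ and $g_0=3EA\nu/D$. The stages are those of the relay, with the first one guarded, followed by $u$. Give $u$ the threshold $\nu$, and test it against $w$, $w'$ and $\chi(\hx)$.

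While $u$ is quiet, the second $H$ term has zero gradient. So has the first, if the last stage of the relay is also quiet. With Lemma~\ref{lem:relay}(iii), this shows that the oracle is local.

Let $N<\max\{k,1/(4p)\}$. Up to a factor depending on the fixed parameters, $N\le(1+\sigma^2)K^2$. Also $d\nu^2\ge C_1^2\log(K(2+\sigma))$, because $K\le\sqrt d$. Thus~\eqref{eq:hide} holds once $C_1$ and the relay dimensions are large.

By Lemmas~\ref{lem:hide} and~\ref{lem:kinks}, $\dist(0,\partial_\delta\Phi(\hx))\ge2.7\eps$ with probability at least $1/2$. Some fixed instance therefore defeats the algorithm. The number $k$ has order $\nu^{-1/2}$ on $\cS$ and $\nu^{-1}$ on $\cG$, and $1/p$ has order $1+\sigma^2/\nu^2$. This proves the bound. \qed

\section{Matching Algorithms}\label{sec:upper}

We use two tools, proved in Appendix~\ref{app:tools}.

\begin{lemma}[Debiasing]\label{lem:debias}
Suppose that, for every $V>0$, a vector can be estimated with mean squared error $V$ using $\tO(N_0+N_1/V)$ calls. An algorithm that requests a predetermined number of such vectors may then be analyzed as if the estimates were unbiased with variance $O(V)$. It has a deterministic budget of $\tO(N_0+N_1/V)$ calls per request on average. Its expected error, for any nonnegative error measure, at most doubles.
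\end{lemma}

\begin{lemma}[Inner solver]\label{lem:solver}
Let $h(w,y)$ be $O(L)$-smooth, $\alpha$-strongly convex in $w$ and $\beta$-strongly concave in $y$, on known compact convex sets. Suppose its oracle has variance at most $\sigma^2$. For every $e>0$,
\[
\tO\Big(\frac L{\sqrt{\alpha\beta}}+\frac{\sigma^2}{\min\{\alpha,\beta\}\,e}\Big)
\]
calls give a feasible point with $\E[\alpha\norm{w-w^*}^2+\beta\norm{y-y^*}^2]\le e$. The radii of the sets enter only the logarithms.
\end{lemma}

\subsection{Computing a proximal point}

\begin{lemma}\label{lem:prox}
Let $\mu_{\max}>0$ and $\eps\le LD$. For any center $c$, one can compute $\hat P$ with $\Lambda^2\E\norm{\hat P-P(c)}^2\le\eps^2$ using $\tO(\tau+\kappa_1\kappa_2\sigma^2/\eps^2)$ calls.
\end{lemma}

\begin{proof}
It suffices to reach $O(\eps^2)$. The proof does not use Assumption~\ref{a4}, so we may replace $f$ by $\sg f$ and assume $\mu_z=\mu_{\max}$.

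Subtract $\eps^2\norm y^2/(2\Lambda D^2)$ from $f$. This changes $\Phi$ by at most $\eps^2/(2\Lambda)$. Both proximal objectives are $(3\Lambda/4)$-strongly convex, so $P(c)$ moves by $O(\eps/\Lambda)$. The modulus in $y$ is now at least $L/(12\kappa_2)$. Every minimizer in $x$ below lies within $G/\Lambda$ of $c$, so we restrict $x$ to that ball.

\emph{General games.} Substitute $x=c+\sqrt{\mu_z/\Lambda}\,q$. By Lemma~\ref{lem:reg}, the function $f+\frac\Lambda2\norm{x-c}^2$ is $(\mu_z/2)$-strongly convex in $(q,z)$. It is also $O(L)$-smooth, and its saddle point has $x=P(c)$. Lemma~\ref{lem:solver} with $e=\eps^2/\Lambda$ gives the claim.

\emph{Separated problems.} The best response $z(x)$ does not depend on $y$ and is $\kappa_1$-Lipschitz. Let
\[
x(z)=\argmin_x\max_y\Big\{f(x,y,z)+\frac\Lambda2\norm{x-c}^2\Big\}.
\]
Changing $z$ to $z'$ adds an $L\norm{z-z'}$-Lipschitz function of $x$ to this objective. Hence $x(\cdot)$ is $L/(\Lambda-L)$-Lipschitz. The map $x\mapsto x(z(x))$ is therefore a contraction with ratio at most $1/11$, and its fixed point is $P(c)$.

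Iterate this map $O(\log(2+G/\eps))$ times, with root-mean-square errors $\eps/L$ in $z(x)$ and $\eps/\Lambda$ in $x(z)$. The final error is $O(\eps/\Lambda)$. By Lemma~\ref{lem:solver} with one player absent, each $z$-step costs $\tO(\sqrt{\kappa_1}+\kappa_1^2\sigma^2/\eps^2)$. For the $x$-step, substitute $x=c+\sqrt{L/\Lambda}\,q$. The problem is then $O(L)$-smooth and $(L/2)$-strongly convex in $q$, so it costs $\tO(\sqrt{\kappa_2}+\kappa_1\kappa_2\sigma^2/\eps^2)$. Since $\kappa_1\le\kappa_2$, the claim follows.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:grad}}

For either sign, $\Phi_\Lambda\ge\inf\Phi$. If $\sg=1$, then $\Phi_\Lambda(0)\le\Phi(0)$. If $\sg=-1$, some vector $g$ satisfies
\[
\Phi(x)\le\Phi(0)+\ip gx+\frac\Lambda8\norm x^2\qquad\text{for all }x.
\]
Minimizing the right side gives $\norm g^2\le\Lambda\Delta/2$, and then $\Phi_\Lambda(0)\le\Phi(0)+\Delta/3$. In both cases the envelope has gap at most $4\Delta/3$.

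Starting from $c_0=0$, compute $\hat P_t\approx P(c_t)$ by Lemma~\ref{lem:prox} and set
\[
c_{t+1}=\begin{cases}\hat P_t,&\sg=1,\\2c_t-\hat P_t,&\sg=-1.\end{cases}
\]
By~\eqref{eq:env}, this is a gradient step of size $1/\Lambda$ on $\Phi_\Lambda$, with mean squared gradient error at most $\eps^2$. Smoothness gives
\[
\E\Phi_\Lambda(c_{t+1})\le\E\Phi_\Lambda(c_t)-\frac{\E\norm{\nabla\Phi_\Lambda(c_t)}^2-\eps^2}{2\Lambda}.
\]
Among the first $\lceil3\Lambda\Delta/\eps^2\rceil$ centers, a uniformly chosen one has $\E\norm{\nabla\Phi_\Lambda}^2\le2\eps^2$. Rescaling $\eps$ proves Theorem~\ref{thm:main}.

The assumptions of Corollary~\ref{cor:grad} imply $\kappa_2=L/\mu_{\min}$. Apply Lemma~\ref{lem:prox} once more at the chosen center $c$, with accuracy $\eps\kappa_1/\kappa_2$. Lemma~\ref{lem:reg} and~\eqref{eq:env} give
\[
\norm{\nabla\Phi(\hat P)}\le\norm{\nabla\Phi_\Lambda(c)}+2\kappa_2L\norm{\hat P-P(c)},
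\]
whose expectation is $O(\eps)$. The extra cost is $\tO(\tau+\kappa_2^3\sigma^2/(\kappa_1\eps^2))$. It is within~\eqref{eq:main}, because $\eps^2\le\kappa_1^3L\Delta/\kappa_2^2$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:dim}}

Let $\eta=\eps\delta/(2\sqrt dD^2)$, and let $\Phi^\eta$ be the value of $f-\frac\eta2\norm y^2+\frac\eta2\norm z^2$. Then $|\Phi^\eta-\Phi|\le\eta D^2/2$. The new game has condition number $O(\bar K)$, where
\[
\bar K=\min\Big\{\frac L\mu,\frac{\sqrt d\,LD^2}{\eps\delta}\Big\}.
\]
Let $U$ be uniform in the ball of radius $\delta/2$, and put $\Psi(x)=\E\Phi^\eta(x+U)$. For $S$ uniform on the unit sphere, the divergence theorem gives
\[
\nabla\Psi(x)-\E\nabla\Phi(x+U)=\frac{2d}\delta\,\E\big[(\Phi^\eta-\Phi)(x+\tfrac\delta2S)\,S\big].
\]
Since $\E|\ip Se|\le d^{-1/2}$ for every unit vector $e$, the right side has norm at most $\eps/2$. Also $\E\nabla\Phi(x+U)\in\partial_{\delta/2}\Phi(x)$. Therefore
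\[
\dist(0,\partial_\delta\Phi(x))\le\dist(0,\partial_{\delta/2}\Psi(x))+\eps/2 .
\]

We apply the following result of \cite{cmo}. Let $\Psi$ be differentiable and Lipschitz with gap $O(\Delta)$, and let unbiased gradients with second moment $O(G^2)$ be available. If $\eps\le G$ and $\delta\eps\le\Delta$, then $O(G^2\Delta\delta^{-1}\eps^{-3})$ evaluations give $\E\dist(0,\partial_{\delta/2}\Psi(\hx))\le\eps/4$.

To estimate $\nabla\Phi^\eta$ with mean squared error $O(V)$, solve the inner game to mean squared distance $V/L^2$. Then average $1+\lceil\sigma^2/V\rceil$ samples of $\nabla_xf$. By Lemma~\ref{lem:solver}, this costs $\tO(\bar\tau+\bar K^2\sigma^2/V)$ calls, with $\bar\tau=\bar K$. On $\cS$ the players can be treated one at a time, and $\bar\tau=\sqrt{\bar K}$.

Apply Lemma~\ref{lem:debias} with $V=G^2$ at the points $x+U$. The total cost is
\begin{equation}\label{eq:gold}
\tO\Big(\frac\Delta{\delta\eps^3}\big(G^2\bar\tau+\bar K^2\sigma^2\big)\Big).
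\end{equation}
With the other parameters fixed, $\bar K$ has order $K$. \qed

\section{Conclusion}

The known minimax rates depend on the inner problem bending the value function sharply in only one direction. With a maximizer and a minimizer of equal condition number, the stochastic term is cubic in $\kappa$ under~\eqref{eq:regime}. With no curvature on either side, even Goldstein stationarity has a cost polynomial in the dimension.

Three questions remain. Theorem~\ref{thm:dim} is sharp in $d$, $\mu$ and $\sigma$, but we do not know whether~\eqref{eq:gold} is sharp in $\delta$ and $\eps$. The lower bound of Theorem~\ref{thm:main} does not cover inner sets with $LD^2$ much smaller than $\kappa_1\Delta$. Finally, we allow general unbiased oracles, and smooth sample losses may permit faster rates.

\appendix
\section{Regularity of the Value Function}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
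Let $(y,z)$ and $(y',z')$ be saddle points at $x$ and $x'$. The saddle inequalities give
\[
f(x',y,z')-f(x,y,z')\le\Phi(x')-\Phi(x)\le f(x',y',z)-f(x,y',z).
\]
Hence $\Phi$ is $G$-Lipschitz. If $\mu_{\min}>0$, strong monotonicity makes the saddle point unique and $(L/\mu_{\min})$-Lipschitz in $x$. The display then gives the gradient formula, and the Lipschitz bound on $\nabla\Phi$ follows.

Now fix $y$ and take two points that differ by $(h_x,h_z)$. The difference of their gradients in $(x,z)$ has inner product with $(h_x,h_z)$ at least
\[
-L\norm{h_x}^2-2L\norm{h_x}\norm{h_z}+\mu_z\norm{h_z}^2
\ge-\frac{3L^2}{\mu_z}\norm{h_x}^2+\frac{\mu_z}2\norm{h_z}^2 .
\]
This proves the joint convexity. Minimizing over $z$ and maximizing over $y$ both preserve convexity in $x$, so $\Phi$ is weakly convex as stated. The same argument applies to $-\Phi=\max_z\min_y(-f)$.
\end{proof}

\section{Debiasing and the Inner Solver}\label{app:tools}

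\begin{proof}[Proof of Lemma~\ref{lem:debias}]
Let $X_j$ be an estimate with mean squared error $2^{-j}V$. Draw a level $J\ge1$ with probabilities $p_j=j^22^{-j}/6$, and return
\[
X_0+(X_J-X_{J-1})/p_J .
\]
The expectation telescopes to the target vector. The correction has second moment at most $\sum_j6\cdot2^{-j}V/p_j\le60V$, so the variance is $O(V)$.

Suppose there are $n$ requests, and draw their levels $J_1,\dots,J_n$ in advance. For a suitable $m=O(\log(2n))$, all levels are at most $m$ with probability at least $2/3$. Moreover, $\E[2^J\mathbf 1_{J\le m}]\le m^3/6$. By Markov's inequality, the event
\[
\max_iJ_i\le m,\qquad\sum_i2^{J_i}\le nm^3
\]
has probability at least $1/2$. Redraw the levels until it occurs, which takes no oracle calls. The stated budget then holds on every run. Conditioning on this event at most doubles the expectation of a nonnegative variable.
\end{proof}

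We use two published results. Both concern a closed convex set, an unbiased oracle with variance $\sigma^2$, and a predetermined number of calls.
\begin{enumerate}
\item[(a)] For an $L$-Lipschitz, $\alpha$-strongly monotone variational inequality with initial distance at most $R$, mean squared distance $V$ is reached in $O\big(\frac L\alpha\log(2+R^2/V)+\frac{\sigma^2}{\alpha^2V}\big)$ calls \cite{kll}.
\item[(b)] For an $L$-smooth, $\beta$-strongly convex function with initial gap at most $e_0$, expected gap $e$ is reached in $O\big(\sqrt{L/\beta}\log(2+e_0/e)+\frac{\sigma^2}{\beta e}\big)$ calls \cite{gl}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
By symmetry, assume $\beta\le\alpha$. Put $\psi(y)=\min_wh(w,y)$ and
\[
\Gamma(c)=\max_y\Big\{\psi(y)-\frac\alpha2\norm{y-c}^2\Big\}.
\]
This envelope is $\alpha$-smooth and $(\beta/2)$-strongly concave. Its unconstrained maximizer is $y^*$, with value $\psi(y^*)$. Its initial gap is therefore at most $\alpha$ times the squared diameter of the set for $y$.

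Let $(w_c,y_c)$ be the saddle point of $h-\frac\alpha2\norm{y-c}^2$, so that $\nabla\Gamma(c)=\alpha(y_c-c)$. By (a), this gradient can be estimated with mean squared error $V$ in $\tO(L/\alpha+\sigma^2/V)$ calls. Apply Lemma~\ref{lem:debias} with $V=e\sqrt{\alpha\beta}$. By (b), $\tO(\sqrt{\alpha/\beta})$ requests give a feasible $c$ with $\E[\psi(y^*)-\Gamma(c)]=O(e)$. The total cost is as stated.

Strong concavity of $\Gamma$ gives $\beta\,\E\norm{c-y^*}^2=O(e)$. In addition,
\[
\frac\alpha2\norm{w_c-w^*}^2\le h(w^*,y_c)-h(w_c,y_c)\le\psi(y^*)-\psi(y_c)\le\psi(y^*)-\Gamma(c).
\]
One more use of (a) estimates $w_c$ with mean squared error $e/\alpha$. Return this estimate together with $c$, and rescale $e$.
\end{proof}

\end{document}
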